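# Efficient estimation for a linear parabolic SPDE in two space dimensions with a small noise of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the coefficients of a linear parabolic SPDE on the unit square from grid observations as the noise level $\epsilon$ tends to zero. The noise covariance is an unknown operator, which may depend on time and need not commute with the drift. We construct an explicit estimator that is asymptotically normal at rate $\epsilon$. Unless the initial value is an eigenfunction, the grid sizes may be arbitrarily small powers of $1/\epsilon$. The asymptotic variance for the reaction parameter has three regimes, which change when the number of observation times passes $\epsilon^{-1}$ and $\epsilon^{-2}$. For a sufficiently fine spatial grid, a minimax lower bound shows that all three variances are optimal.

## 1. Introduction

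Let $D=(0,1)^2$ and consider the stochastic partial differential equation (SPDE)
$$
\begin{aligned}
\mathrm dX_t&=\{\theta_2\Delta+\theta_1\partial_y+\eta_1\partial_z+\theta_0\}X_t\,\mathrm dt+\epsilon\,Q_t^{1/2}\,\mathrm dW_t\quad\text{on }[0,1]\times D,\\
X_0&=\xi,\qquad X_t=0\ \text{ on }\partial D .
\end{aligned}\tag{1.1}
$$
Here $W$ is a cylindrical Wiener process on $L^2(D)$, and $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)\in\mathbb R^3\times(0,\infty)$ is to be estimated. The initial value $\xi$ and the covariance operators $Q_t$ are unknown. We observe $X_{t_i}(j_1/M_1,j_2/M_2)$, where $t_i=i/N$, $0\le i\le N$, $0\le j_1\le M_1$ and $0\le j_2\le M_2$. All limits are taken as $\epsilon\to0$.

Estimation for parabolic SPDEs from grid data goes back to, among others, Bibinger and Trabs [3] and Hildebrandt and Trabs [7], and Bossert [4] treats several space dimensions. Small noise was studied by Ibragimov and Khas'minskii [9] for continuous observations, and by Kaino and Uchida [10] for grid data in one dimension.

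Tonaki, Kaino and Uchida [17] treated (1.1) for two specific covariances. Both are constant in time and diagonal in the eigenbasis of the drift, and their eigenvalues $q_k$ are explicit powers with a known exponent $\alpha\in(0,1)$. They estimate $\theta_0$ from the coordinate process with index $k=(1,1)$. Their Theorems 3.3(b)(i) and 3.6 state that the error, divided by $\epsilon$, converges to $N(0,\mathcal G_k^{-1})$, where
$$
\mathcal G_k=\frac{1-e^{-2\lambda_k}}{2\lambda_k}\,\frac{\xi_k^2}{q_k}.\tag{1.2}
$$
Here $-\lambda_k$ is the eigenvalue of the drift and $\xi_k$ is the coordinate of $\xi$. The same authors later allowed $\alpha\in(0,3)$ and any single $k$ [18], and recently an unknown $\alpha$ [19]. In all three papers the covariance is known up to finitely many parameters, and the conditions for asymptotic normality imply $\epsilon N\to\infty$.

We improve these limit theorems in three ways.

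1. No model for the covariance is needed. We assume only that $Q_t$ is comparable, as a quadratic form, to some negative power of the Laplacian.
2. The grid may be much coarser. If $\xi$ is not an eigenfunction, the rate $\epsilon$ is attained with $N,M_1,M_2$ equal to arbitrarily small powers of $1/\epsilon$.
3. The variance is optimal. Under the assumptions of the theorems just quoted, it is $(\sum_k\mathcal G_k)^{-1}$ instead of $\mathcal G_{(1,1)}^{-1}$.

For $N\asymp\epsilon^{-\gamma}$ and $M_1\wedge M_2\ge\sqrt N$, the optimal variance for $\theta_0$ is as follows. The constants are defined in (3.2).

| Range | Variance | Quantities that are effectively known |
|---|---|---|
| $0<\gamma<1$ | $\sigma_1^2$ | $\xi$ |
| $1<\gamma<2$ | $\sigma_2^2$ | $\xi,\theta_2$ |
| $\gamma>2$ | $\sigma_3^2$ | $\xi,\theta_2,\theta_1,\eta_1,Q$ |

Several ingredients come from earlier work. Regression on localized test functions is due to Altmeyer and Reiß [1] and Altmeyer, Tiepner and Wahl [2]. The different rates for coefficients of different orders appear in [2] and in Huebner and Rozovskii [8]. Weak-form regression is used by Messenger and Bortz [13], and is combined with lagged instruments by Pasemann and Reiß [14] and by Ruzayqat, Bortz and Dukić [16]. Our second step is the generalized method of moments of Hansen [6], regularized as in Carrasco and Florens [5], with a Fourier estimator of the weight in the manner of Malliavin and Mancino [12]. Petersson and Schroers [15] study the converse problem of estimating $Q$ under an unknown drift.

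Section 2 fixes the setting. Section 3 defines the estimators and states the upper and lower bounds, which are proved in Section 4.

## 2. Preliminaries

Write $x=(y,z)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the unweighted inner product and norm of $L^2(D)$. The same bracket denotes the integral of a function against a measure. For $h=(h_0,\dots,h_3)\in\mathbb R^4$, put
$$
L_h=\sum_{a=0}^3h_aT_a,\qquad (T_0,T_1,T_2,T_3)=(1,\partial_y,\partial_z,\Delta).
$$
A star denotes the formal adjoint, and $\theta$ always denotes the true value.

For $k\in\mathbb N^2$, let $s_k=2\sin(\pi k_1y)\sin(\pi k_2z)$ and $\mu_k=\pi^2|k|^2$. Then $L_\theta e_k=-\lambda_ke_k$, where
$$
e_k=\frac{s_k}{\omega},\qquad \omega=\exp\Big(\frac{\theta_1y+\eta_1z}{2\theta_2}\Big),\qquad \lambda_k=\theta_2\mu_k+\frac{\theta_1^2+\eta_1^2}{4\theta_2}-\theta_0 .
$$
For $s\ge0$, a function $f$ and a function or finite signed measure $\nu$, define the mutually dual norms
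$$
\|f\|_s^2=\sum_k\mu_k^{s}\langle\omega f,s_k\rangle^2,\qquad |\nu|_s^2=\sum_k\mu_k^{-s}\langle\nu,e_k\rangle^2 ,
$$
and let $H^s=\{f\in L^2(D):\|f\|_s<\infty\}$. Our standing conditions are the following.

**[A1]** $\xi\in L^2(D)$ is deterministic and nonzero.

**[A2]** $(Q_t)$ is a deterministic, strongly measurable family of self-adjoint operators. For some $\alpha\in(0,\bar\alpha]$ and $0<c_-\le c_+$,
$$
c_-|\varphi|_\alpha^2\le\langle Q_t\varphi,\varphi\rangle\le c_+|\varphi|_\alpha^2,\qquad t\in[0,1],\ \varphi\in L^2(D).
$$

**[A3]** The tuning parameter $K$ satisfies $K\le N\wedge M_1^2\wedge M_2^2$ and $\epsilon^{-c}\le K\le\epsilon^{-1/c}$ for some $c\in(0,1)$.

In [A2] only the bound $\bar\alpha$ is known, and it may be arbitrarily large. The noises of [17, 18, 19] satisfy [A2], because for them $\langle Q\varphi,\varphi\rangle=\sum_kq_k\langle\varphi,e_k\rangle^2$ with $q_k\asymp\mu_k^{-\alpha}$.

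If $N\wedge M_1^2\wedge M_2^2$ grows polynomially in $1/\epsilon$, one can take it as $K$. The estimators below then do not use $\epsilon$. For a finer grid, one can cap $K$ at $\epsilon^{-3}$.

Let $S_t$ be the Dirichlet semigroup of $L_\theta$. The mild solution of (1.1) is
$$
X_t=u_t+\epsilon V_t,\qquad u_t=S_t\xi,\qquad V_t=\int_0^tS_{t-s}Q_s^{1/2}\,\mathrm dW_s .
$$
Point values of $V_t$ are well defined because $\sum_k\mu_k^{-1-\alpha}<\infty$. The information in the mean is the quadratic form
$$
J(h)=\int_0^1\|Q_t^{-1/2}L_hu_t\|^2\,\mathrm dt\in[0,\infty],
$$
where $\|Q_t^{-1/2}f\|^2=\lim_{\delta\downarrow0}\langle(Q_t+\delta)^{-1}f,f\rangle$. Under [A2] this last quantity is comparable to $\|f\|_\alpha^2$.

For functions $\varphi(x)$ and $\Phi_t(x)$, define the grid measure and the grid sum
$$
\varphi^\sharp=\frac1{M_1M_2}\sum_{x\in\text{grid}}\varphi(x)\delta_x,\qquad [X,\Phi]=\frac1N\sum_{i=1}^N\langle X_{t_i},\Phi_{t_i}^\sharp\rangle .
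$$
Finally, let $\ell=\log K$, and let $\chi$ be the probability density proportional to $\exp\{-1/(s(1-s))\}\mathbf 1_{(0,1)}(s)$.

## 3. Main results

### 3.1. Estimation of the diffusive and advective parameters

We first test the equation at a scale slightly above the mesh. Fix an integer $q$ with $2q\ge\bar\alpha+7$, and put
$$
r=\ell^3K^{-1/2},\qquad \tau=N^{-1}\lceil N\ell^3/K\rceil,\qquad \psi=\Delta^q\{\chi(y)\chi(z)\}.
$$
Let $x_1,\dots,x_m$ be the points of $\{r,2r,\dots,(\lfloor1/r\rfloor-2)r\}^2$. Put $\tilde t_b=2b\tau$ and $\mathcal B=\{b\in\mathbb N:1/2\le\tilde t_b\le1-2\tau\}$. Define
$$
\psi_j^a(x)=\frac1r(T_a^*\psi)\Big(\frac{x-x_j}r\Big),\qquad \chi_b(t)=\frac1\tau\chi\Big(\frac{t-\tilde t_b-\tau}\tau\Big).
$$
The responses, regressors and instruments are
$$
Y_{bj}=-[X,\chi_b'\psi_j^0],\qquad g_{bj}=\big([X,\chi_b\psi_j^a]\big)_{a=0}^3,\qquad \zeta_{bj}=\big(\langle X_{\tilde t_b},(\psi_j^a)^\sharp\rangle\big)_{a=0}^3 .
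$$
The instrument precedes the support of $\chi_b$ by a time $\tau$. This gap removes the discretization bias. With $R=\operatorname{diag}(1,r^{-1},r^{-1},r^{-2})$, let
$$
\tilde\theta=R^{-1}\Big(\sum_{b\in\mathcal B}\sum_{j=1}^m\zeta_{bj}g_{bj}^{\mathsf T}\Big)^{-1}\sum_{b\in\mathcal B}\sum_{j=1}^m\zeta_{bj}Y_{bj}.
$$
We put $\tilde\theta=0$ if the matrix is singular or the resulting vector has norm greater than $\ell$.

**Theorem 3.1.** Assume [A1]–[A3] and $\epsilon\ge K^{-3}$. Then $R(\tilde\theta-\theta)=O_p(1)$. In particular,
$$
\tilde\theta_2-\theta_2=O_p(\ell^6/K),\qquad|\tilde\theta_1-\theta_1|+|\tilde\eta_1-\eta_1|=O_p(\ell^3/\sqrt K).
$$

### 3.2. Estimation of all coefficients

We next test the equation at the macroscopic scale. Enumerate the functions $\sin(\pi k_0t)\sin(\pi k_1y)\sin(\pi k_2z)$ as $f_1,f_2,\dots$ in order of increasing $\max(k_0,k_1,k_2)$, and put $\Phi_j=\chi(t)\chi(y)\chi(z)f_j$. Let $p=\lceil\ell\rceil$ and $n=\lceil K^{1/8}\rceil$. For $j\le p$, define
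$$
Y_j=-[X,\partial_t\Phi_j],\qquad\hat G_{ja}=[X,T_a^*\Phi_j],\qquad \hat Z_{lj}=-[X,\partial_t(e^{2\pi\mathrm ilt}\Phi_j)].
$$
The covariance of the residual vector $Y-\hat G\theta$ is estimated from high temporal frequencies and then regularized:
$$
\hat\Gamma_{jj'}=\frac1n\sum_{l=n+1}^{2n}\operatorname{Re}\big(\hat Z_{lj}\overline{\hat Z_{lj'}}\big),\qquad\hat\Omega=\hat\Gamma+\ell^{-2}(\operatorname{tr}\hat\Gamma)\,\mathrm{Id}.
$$
Let $w=K/\ell^7$ and $\Pi=\operatorname{diag}(0,w,w,w^2)$. We minimize the contrast
$$
(Y-\hat G\vartheta)^{\mathsf T}\hat\Omega^{-1}(Y-\hat G\vartheta)+(\vartheta-\tilde\theta)^{\mathsf T}\Pi(\vartheta-\tilde\theta)
$$
over $\vartheta\in\mathbb R^4$. The minimizer is
$$
\hat\theta=\hat I^{-1}(\hat G^{\mathsf T}\hat\Omega^{-1}Y+\Pi\tilde\theta),\qquad\hat I=\hat G^{\mathsf T}\hat\Omega^{-1}\hat G+\Pi,\tag{3.1}
$$
and we put $\hat\theta=0$ if an inverse does not exist.

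There are three regimes, each with an associated subspace of $\mathbb R^4$.

**[B1]** $\epsilon w\to0$. Put $E_1=\mathbb R^4$.

**[B2]** $\epsilon w\to\infty$ and $\epsilon^2w\to0$. Put $E_2=\{h:h_3=0\}$.

**[B3]** $\epsilon^2w\to\infty$. Put $E_3=\{h:h_1=h_2=h_3=0\}$.

Define the symmetric matrices $\Sigma_i$ and their upper left entries $\sigma_i^2$ by
$$
v^{\mathsf T}\Sigma_iv=\sup_{h\in E_i}\{2v^{\mathsf T}h-J(h)\},\qquad\sigma_i^{-2}=\inf\{J(h):h\in E_i,\ h_0=1\}.\tag{3.2}
$$
Thus $\Sigma_i$ is the inverse of $J$ on the subspace $F_i=\{h\in E_i:J(h)<\infty\}$.

**Theorem 3.2.** Let $i\in\{1,2,3\}$, and assume [A1]–[A3] and [B$i$]. If $i=1$, assume also that $\xi$ is not a Dirichlet eigenfunction of $L_\theta$. Then $\Sigma_i$ is finite, and
$$
\epsilon^{-1}(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma_i),\qquad\epsilon^{-2}\hat I^{-1}\xrightarrow{p}\Sigma_i .
$$
In particular, under [B3],
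$$
\epsilon^{-1}(\hat\theta_0-\theta_0)\xrightarrow{d}N\Big(0,\Big\{\int_0^1\|Q_t^{-1/2}u_t\|^2\,\mathrm dt\Big\}^{-1}\Big).
$$

If $\sigma_i>0$, then $(\hat\theta_0-\theta_0)/\{(\hat I^{-1})_{00}\}^{1/2}$ is asymptotically standard normal. Confidence intervals therefore require no knowledge of $Q$ or of the regime.

**Remark 1.** Conditions [A3] and [C3] of [17] imply $\epsilon^4N^{2-\alpha}\to\infty$ and $\epsilon^2(M_1\wedge M_2)^{2\tau_1}\to\infty$ for some $\tau_1<1$. Hence $K=N\wedge M_1^2\wedge M_2^2\wedge\epsilon^{-3}$ exceeds $\epsilon^{-2-c}$ for some $c>0$, and our [B3] holds. For the covariances of [17] we have
$$
\sigma_3^{-2}=\sum_k\mathcal G_k ,
$$
with $\mathcal G_k$ as in (1.2) and $\xi_k=\langle\omega\xi,s_k\rangle$. This is strictly larger than every single $\mathcal G_k$ as soon as $\xi$ has two nonzero coordinates.

**Remark 2.** The proof gives two variants.

(i) Suppose that another estimator of $(\theta_1,\eta_1,\theta_2)$ has error $O_p(1/\mathcal R)$ with $\epsilon\mathcal R\to\infty$, as in the parametric settings of [18, 19]. Use it in place of $\tilde\theta$, with $\Pi=(\mathcal R/\epsilon)\operatorname{diag}(0,1,1,1)$. Then the conclusion for $i=3$ holds under [A1]–[A3]. So the variance is reduced to $(\sum_k\mathcal G_k)^{-1}$ in those settings too.

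(ii) With $\Pi=0$, the conclusion for $i=1$ holds without [B1] and without the lower inequality in [A2], provided that $Q_t$ is not zero for almost every $t$. This covers noises of finite rank, for example.

### 3.3. Optimality

The lower bound holds even if the whole functions $X_{t_0},\dots,X_{t_N}$ are observed. It uses the following regularity condition, which holds in the setting of [17].

**[A4]** $\xi\in H^{1+\alpha}$, and $|\langle(Q_t-Q_s)\varphi,\varphi\rangle|\le C|t-s|\,|\varphi|_\alpha^2$ for all $s,t,\varphi$.

The three regimes are now expressed through $N$.

**[C1]** $\epsilon N\to0$.  **[C2]** $\epsilon^2N\to0$.  **[C3]** $\epsilon^2\log N\to0$.

Let $\mathcal L\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Put $\mathcal L_\sigma=\int\mathcal L\,\mathrm dN(0,\sigma^2)$ and $\mathcal L_\infty=\sup\mathcal L$.

**Theorem 3.3.** Let $i\in\{1,2,3\}$, and assume [A1], [A2], [A4] and [C$i$]. There are covariances $(Q_t^h)$, $h\in F_i$, depending on $\epsilon$ and $N$, such that
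$$
\sup_{t,\ \varphi\ne0}\Big|\frac{\langle Q_t^h\varphi,\varphi\rangle}{\langle Q_t\varphi,\varphi\rangle}-1\Big|\to0\quad\text{uniformly for bounded }h,\tag{3.3}
$$
and the following statements hold. Here $\mathbb E_h$ is the expectation under $(\theta+\epsilon h,Q^h,\xi)$.

(a) Every estimator $\check\theta_0$ based on $X_{t_0},\dots,X_{t_N}$ satisfies
$$
\lim_{\kappa\to\infty}\liminf_{\epsilon\to0}\sup_{h\in F_i,\,|h|\le\kappa}\mathbb E_h\,\mathcal L\Big(\frac{\check\theta_0-\theta_0-\epsilon h_0}\epsilon\Big)\ge\mathcal L_{\sigma_i}.
$$

(b) If the assumptions of Theorem 3.2 hold with the same $i$, then this risk for $\hat\theta_0$ converges to $\mathcal L_{\sigma_i}$, uniformly for bounded $h\in F_i$.

(c) For $i=3$ one may take $Q^h=Q$. For $i=1,2$, if $Q$ is constant in time and $\lambda_{(1,1)}>0$, one may take $Q^h$ constant in time.

Taking $K=N\asymp\epsilon^{-\gamma}$ gives the table in the introduction.

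**Remark 3.** The three variances can all differ. Take $\xi=e_{(1,1)}$, $\theta_1\ne0$, and a diagonal covariance with $\alpha<1/2$. Then $\sigma_1=\infty$ by Lemma 4.4, so no estimator attains the rate $\epsilon$ locally uniformly under [C1]. The form $J$ is finite, and its matrix satisfies $J_{01}=-\theta_1J_{00}/(2\theta_2)\neq0$. Hence $\sigma_3<\sigma_2<\infty$.

For $\alpha\ge1/2$, Step 1 in Section 4.3 shows that $F_2=F_3$ under [A4]. The variance $\sigma_3^2$ is then already reached for $\gamma>1$.

**Remark 4.** Theorem 3.3(b)(ii) of [17] gives a rate that can be faster than $\epsilon$. It uses a noise amplitude that is a known function of $\theta_0$. We make no such assumption, and by part (c) above a faster rate is then impossible under [C3], even if $Q$ is known.

We do not determine the optimal constant at $\gamma=1$ or $\gamma=2$, or when a coarse spatial grid makes [B$i$] hold while [C$i$] fails. The logarithmic tuning constants are chosen for the proofs, not for finite samples.

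## 4. Proofs

The following conventions are used throughout.

1. $A\lesssim B$ means $A\le CB$ with $C$ independent of $\epsilon$, of the grid and of running indices. $A\asymp B$ means that both inequalities hold.
2. A quantity is *negligible* if it is $O(K^{-c})$ for every $c>0$. By [A3], it remains negligible after division by any power of $\epsilon$.
3. A smooth function on a closed square or cube is *flat* if it vanishes on the boundary together with all its derivatives.
4. $\langle\!\langle F,\Phi\rangle\!\rangle=\int_0^1\langle F_t,\Phi_t\rangle\,\mathrm dt$, $\ \mathcal P=-\partial_t-L_\theta^*$, and $Z(\Phi)=\int_0^1\langle Q_t^{1/2}\Phi_t,\mathrm dW_t\rangle$.

### 4.1. Proof of Theorem 3.1

For a finite signed measure $\nu$, put
$$
\mathcal N_\delta(\nu)^2=\sum_k\mu_k^{-\alpha}(\delta\wedge\mu_k^{-1})\langle\nu,e_k\rangle^2 .
$$
Then $\mathcal N_\delta(\nu)\le\delta^{1/2}|\nu|_\alpha\wedge|\nu|_{1+\alpha}$, and $\mathcal N_\delta(\nu)=|\nu|_{1+\alpha}$ for $\delta\ge1/2$.

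**Lemma 4.1.** For $0\le s\le t\le1$,
$$
\mathbb E\langle V_t-S_{t-s}V_s,\nu\rangle^2\asymp\mathcal N_{t-s}(\nu)^2,\qquad\mathbb E\langle V_t-V_s,\nu\rangle^2\lesssim\mathcal N_{t-s}(\nu)^2 .
$$
For flat $\Phi$, we have $\langle\!\langle V,\mathcal P\Phi\rangle\!\rangle=Z(\Phi)$.

*Proof.* The first expectation equals $\int_0^{t-s}\langle Q_{t-v}S_v^*\nu,S_v^*\nu\rangle\,\mathrm dv$. Apply [A2], together with $\langle S_v^*\nu,e_k\rangle=e^{-\lambda_kv}\langle\nu,e_k\rangle$ and $\int_0^\delta e^{-2\lambda_kv}\,\mathrm dv\asymp\delta\wedge\mu_k^{-1}$.

For the second bound, apply the first one also to $\langle V_s,(S_{t-s}^*-1)\nu\rangle$, and use $(1-e^{-\lambda_k\delta})^2\lesssim1\wedge\delta\mu_k$.

The last identity follows from the stochastic Fubini theorem, since $\int_s^1S_{t-s}^*\mathcal P\Phi_t\,\mathrm dt=\Phi_s$. ∎

**Lemma 4.2.** For flat $F$ on the cube and every integer $d\ge2$,
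$$
|[F,1]-\langle\!\langle F,1\rangle\!\rangle|\le K^{-d}\|\partial_t^dF\|_\infty+K^{-d/2}\big(\|\partial_y^dF\|_\infty+\|\partial_z^dF\|_\infty\big).\tag{4.1}
$$
The same bound holds on the square without the first term. For flat $\varphi$ on the square,
$$
|\varphi^\sharp-\varphi|_{1+\alpha}\lesssim K^{-1/2}\|\varphi\|_{C^2}.\tag{4.2}
$$

*Proof.* The error of the $M$-point Riemann sum of a smooth periodic function $f$ is the sum of its Fourier coefficients at the nonzero multiples of $M$. It is therefore at most $\sum_{j\ne0}|2\pi jM|^{-d}\|f^{(d)}\|_\infty\le M^{-d}\|f^{(d)}\|_\infty$. Applying this to one variable at a time gives (4.1).

Let $s=(1+\alpha)\wedge2>1$. The periodic Sobolev norm of order $s$ of $\varphi f$ is $\lesssim\|\varphi\|_{C^2}\|f\|_s$, by interpolation between the orders $0$ and $2$. Moreover,
$$
\sum_{j\in\mathbb Z^2\setminus\{0\}}|(j_1M_1,j_2M_2)|^{-2s}\lesssim K^{-s}.
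$$
The Cauchy–Schwarz inequality gives $|\langle\varphi^\sharp-\varphi,f\rangle|\lesssim K^{-s/2}\|\varphi\|_{C^2}\|f\|_s$, and (4.2) follows by duality. ∎

Note that $\tau\asymp\ell^3/K$, $\tau/r^2\to0$, $m\asymp r^{-2}$ and $|\mathcal B|\asymp\tau^{-1}$.

**Lemma 4.3.** Let $\varphi=\sum_j\mathbf c_j\psi_j^a$ with $\mathbf c\in\mathbb R^m$, and let $v\in\mathbb R^4$.

(1) $|\varphi|_s\lesssim r^s|\mathbf c|$ for $0\le s\le2q$, and $|\sum_av_a\psi_j^a|_{1+\alpha}\gtrsim r^{1+\alpha}|v|$.

(2) The quantities $[S_{\cdot-\tilde t_b}f,\mathcal P(\chi_b\psi_j^0)]$ and $\langle S_tf,(\psi_j^a)^\sharp-\psi_j^a\rangle$ are negligible, uniformly in $\|f\|\le1$, $t\in[\tau,1]$, $b$ and $j$.

(3) $|\varphi^\sharp-\varphi|_{1+\alpha}\lesssim\tau^{(1+\alpha)/2}|\mathbf c|$ and $\mathcal N_{2\tau}(\varphi^\sharp)\lesssim\tau^{1/2}r^\alpha|\mathbf c|$.

*Proof.* (1) The supports of the $\psi_j^a$ have disjoint interiors, so $|\varphi|_0\lesssim|\mathbf c|$. Also $\varphi=r^{2q}\Delta^q\tilde\varphi$, where $\tilde\varphi\in C_c^\infty(D)$ and $\|\tilde\varphi\|\lesssim|\mathbf c|$. Termwise differentiation gives $\|\Delta^qf\|\lesssim\|f\|_{2q}$, so $|\varphi|_{2q}\lesssim r^{2q}|\mathbf c|$ by duality. Hölder's inequality gives the intermediate orders.

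Now let $\varphi_v=\sum_av_a\psi_j^a$. The functions $T_a^*\psi$ are linearly independent, as their Fourier transforms show, so $\|\varphi_v\|\asymp|v|$. Since $\|\varphi_v\|_{2q}=\|\Delta^q(\omega\varphi_v)\|\lesssim r^{-2q}|v|$, interpolation gives $\|\varphi_v\|_{1+\alpha}\lesssim r^{-1-\alpha}|v|$. The lower bound follows from $\|\varphi_v\|^2\le|\varphi_v|_{1+\alpha}\|\varphi_v\|_{1+\alpha}$.

(2) Both quantities are quadrature errors, because $\langle\!\langle S_{\cdot-\tilde t_b}f,\mathcal P(\chi_b\psi_j^0)\rangle\!\rangle=0$. Take $d=\lceil\ell\rceil$ and $0\le i\le d$. Cauchy's estimate gives $\|\chi^{(i)}\|_\infty\le C^{i+1}(i!)^2$ for derivatives of every order. Hence each test function $\Psi$ in question satisfies
$$
|\partial_t^i\Psi|\le K^C(Cd^2/\tau)^i,\qquad|\partial_y^i\Psi|+|\partial_z^i\Psi|\le K^C(Cd^2/r)^i .
$$
For $t\in[\tau,1]$, the eigenfunction expansion and the inequality $\mu^ie^{-\theta_2\mu\tau/2}\le(Cd/\tau)^i$ give
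$$
|\partial_t^iS_tf|\le K^C(Cd/\tau)^i,\qquad|\partial_y^iS_tf|+|\partial_z^iS_tf|\le K^C(Cd/\tau)^{i/2}.
$$
These bounds apply on the support of $\chi_b$, where $t-\tilde t_b\ge\tau$. Each of $d^2/(K\tau)$, $d^2/(r\sqrt K)$ and $\{d/(K\tau)\}^{1/2}$ is $O(1/\ell)$. By Leibniz' rule and (4.1), the errors are at most $K^C(C/\ell)^d$, which is negligible.

(3) The argument for (2) shows that $\langle(\psi_j^a)^\sharp-\psi_j^a,e_k\rangle$ is negligible uniformly for $\mu_k\le1/\tau$. So these modes contribute a negligible multiple of $|\mathbf c|^2$ to $|\varphi^\sharp-\varphi|_{1+\alpha}^2$. The modes with $\mu_k>1/\tau$ contribute $O(\tau^{1+\alpha}|\mathbf c|^2)$ to $|\varphi|_{1+\alpha}^2$.

It remains to bound the high modes of $\varphi^\sharp$. The $s_k$ with $k_1<M_1$ and $k_2<M_2$ are orthonormal for the grid measure. On the grid, every other $s_k$ is zero or equals one of these up to sign. Each of them occurs in this way $O(1+\mu/K)$ times among the $k$ with $\mu_k\le\mu$. The grid $L^2$ norm of $\varphi$ is $O(|\mathbf c|)$, because $r\ge K^{-1/2}$. By Bessel's inequality,
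$$
\sum_{\mu_k\le\mu}\langle\varphi^\sharp,e_k\rangle^2\lesssim(1+\mu\tau)|\mathbf c|^2 .
$$
Since $\alpha>0$, dyadic summation gives $\sum_{\mu_k>1/\tau}\mu_k^{-1-\alpha}\langle\varphi^\sharp,e_k\rangle^2\lesssim\tau^{1+\alpha}|\mathbf c|^2$. This proves the first bound. The second follows from (1) and $\mathcal N_{2\tau}(\varphi^\sharp)\le(2\tau)^{1/2}|\varphi|_\alpha+|\varphi^\sharp-\varphi|_{1+\alpha}$. ∎

**Proof of Theorem 3.1.** Put $\varsigma=\epsilon r^{1+\alpha}$ and
$$
\zeta_{bj}^\circ=r^{-1-\alpha}\big(\langle V_{\tilde t_b},(\psi_j^a)^\sharp\rangle\big)_{a=0}^3 .
$$
By Lemmas 4.1 and 4.3, the covariance matrices of these centred Gaussian vectors have eigenvalues bounded away from $0$ and $\infty$.

*The design matrix.* For $t\ge1/2$, integration by parts and Lemma 4.3(2) give $|\langle u_t,(\psi_j^a)^\sharp\rangle|\lesssim r^{2q+1}$. This is $o(\varsigma)$, because $r^{2q-\alpha}\le r^7=o(K^{-3})$.

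On the support of $\chi_b$, the $L^2(P)$ norm of $\langle V_t-V_{\tilde t_b},(\psi_j^a)^\sharp\rangle$ is $O(\tau^{1/2}r^\alpha)=o(r^{1+\alpha})$. Also $N^{-1}\sum_i\chi_b(t_i)\to1$, since $N\tau\to\infty$. Hence $\varsigma^{-1}\zeta_{bj}-\zeta_{bj}^\circ$ and $\varsigma^{-1}g_{bj}-\zeta_{bj}^\circ$ tend to zero in $L^2(P)$, uniformly in $b$ and $j$.

Let $t=\tilde t_{b'}-\tilde t_b>0$. Conditioning on the past at time $\tilde t_b$ and using $|S_t^*\varphi|_{1+\alpha}\lesssim t^{-1/2}|\varphi|_{2+\alpha}$, we obtain
$$
|\operatorname{Cov}(\zeta_{bj}^\circ,\zeta_{b'j}^\circ)|\lesssim r^{-1-\alpha}\max_a|S_t^*(\psi_j^a)^\sharp|_{1+\alpha}\lesssim rt^{-1/2}+(\tau/r^2)^{1/2}.
$$
This tends to zero uniformly for $t\ge r$, and the pairs with $t<r$ form a vanishing fraction of all pairs. By Isserlis' formula, the average of $\zeta_{bj}^\circ\zeta_{bj}^{\circ\mathsf T}$ over $b$ differs from its mean by $o(1)$ in $L^2(P)$, uniformly in $j$. Consequently,
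$$
\frac1{m|\mathcal B|\varsigma^2}\sum_{b,j}\zeta_{bj}g_{bj}^{\mathsf T}=\mathcal D_\epsilon+o_p(1),\tag{4.3}
$$
where $\mathcal D_\epsilon$ is deterministic and symmetric, and $\mathcal D_\epsilon\ge c\,\mathrm{Id}$ for some $c>0$.

*The residuals.* We have $Y_{bj}-g_{bj}^{\mathsf T}R\theta=[X,\mathcal P(\chi_b\psi_j^0)]$. Insert
$$
X_t=S_{t-\tilde t_b}X_{\tilde t_b}+\epsilon(V_t-S_{t-\tilde t_b}V_{\tilde t_b}).
$$
By Lemma 4.3(2), the first term contributes a negligible multiple of $\|X_{\tilde t_b}\|$, whose second moment is bounded.

Write the contribution of the second term as $\epsilon\mathcal M_{bj}$. The variables $\mathcal M_{bj}$ are centred and depend only on the increments of $W$ on $[\tilde t_b,\tilde t_{b+1}]$. For deterministic $\mathbf c$, Minkowski's inequality in the time sum and Lemmas 4.1 and 4.3(3) give
$$
\Big\|\sum_j\mathbf c_j\mathcal M_{bj}\Big\|_{L^2(P)}\lesssim(\tau^{-1}+r^{-2})\,\tau^{1/2}r^\alpha|\mathbf c|\lesssim\tau^{-1/2}r^\alpha|\mathbf c| .
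$$
The vectors $\sum_j\zeta_{bj}\mathcal M_{bj}$ are martingale differences in $b$. Applying the last bound conditionally, we get
$$
\mathbb E\Big|\frac{\epsilon}{m|\mathcal B|\varsigma^2}\sum_{b,j}\zeta_{bj}\mathcal M_{bj}\Big|^2\lesssim\frac{\epsilon^2r^{2\alpha}}{m|\mathcal B|\tau\varsigma^2}=\frac1{mr^2|\mathcal B|\tau}\lesssim1 .
$$
With (4.3), this proves the claim for the untruncated estimator. That estimator is then $O_p(1)$, so the truncation is inactive with probability tending to one. ∎

### 4.2. Proof of Theorem 3.2

The three lemmas of this subsection use only the upper inequality in [A2] and the fact that $Q$ is not zero almost everywhere.

**Lemma 4.4.** If $h\ne0$ and $J(h)=0$, then $h_3\ne0$ and $\xi$ is an eigenfunction. Conversely, if $\xi$ is an eigenfunction, then $\sigma_1=\infty$.

*Proof.* Write $u_t=\sum_\lambda e^{-\lambda t}\xi^{(\lambda)}$, summing over the distinct eigenvalues. If $J(h)=0$, the Dirichlet series $\sum_\lambda e^{-\lambda t}L_h\xi^{(\lambda)}(x)$ vanishes on $(0,1)$. By analyticity it vanishes on $(0,\infty)$, so $L_h\xi^{(\lambda)}=0$ for every $\lambda$.

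Take $\lambda$ with $\xi^{(\lambda)}\ne0$. The operator $L_h-(h_3/\theta_2)(L_\theta+\lambda)$ has the form $\beta_0+\beta\cdot\nabla$ and annihilates $\xi^{(\lambda)}$. If $\beta\ne0$, integration from the boundary along lines of direction $\beta$ gives $\xi^{(\lambda)}=0$. Hence $\beta=0$, and then $\beta_0=0$. Thus $L_h=(h_3/\theta_2)(L_\theta+\lambda)$. It follows that $h_3\ne0$ and that only one $\lambda$ occurs.

Conversely, suppose $L_\theta\xi=-\lambda_k\xi$. Then $h=\theta+(\lambda_k,0,0,0)$ satisfies $J(h)=0$ and $h_0\ge\theta_2\mu_k>0$. ∎

For $j\le p$, put $G_{ja}=\langle\!\langle T_au,\Phi_j\rangle\!\rangle$. Let $Z=(Z(\Phi_j))_{j\le p}$ and $\Gamma=\operatorname{Cov}Z$.

**Lemma 4.5.** There is $c>0$ such that $\hat G-G$, $\ \epsilon^{-1}(Y-\hat G\theta)-Z$ and $\epsilon^{-2}\hat\Gamma-\Gamma$ are all $O_p(\epsilon^c)$.

*Proof.* Put $\Phi_{lj}=e^{2\pi\mathrm ilt}\Phi_j$. Let $\Psi$ be one of $T_a^*\Phi_j$, $\mathcal P\Phi_j$ and $\partial_t\Phi_{lj}$, where $j\le p$ and $n<l\le2n$.

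The derivatives of $u$ grow at most polynomially in $1/t$, so $u\Psi$ is flat. Its derivatives of any fixed order $d$ are bounded by $n^{d+1}$ times a power of $\ell$. By (4.1), $[u,\Psi]-\langle\!\langle u,\Psi\rangle\!\rangle$ is negligible. Moreover, $\langle\!\langle u,\mathcal P\Phi_j\rangle\!\rangle=0$, and $\langle\!\langle u,\partial_t\Phi_{lj}\rangle\!\rangle$ is negligible by repeated integration by parts in $t$.

By Lemma 4.1, for every flat $\Psi$ the map $t\mapsto\langle V_t,\Psi_t\rangle$ is $\frac12$-Hölder in $L^2(P)$, with constant $O(\|\Psi\|_{C^1})$. Together with (4.2), this gives for the functions above
$$
\|[V,\Psi]-\langle\!\langle V,\Psi\rangle\!\rangle\|_{L^2(P)}\lesssim K^{-1/2}\|\Psi\|_{C^2}\lesssim K^{-1/8}\ell^C .
$$
The first two assertions follow from Lemma 4.1 and [A3].

For the third, write
$$
-\langle\!\langle V,\partial_t\Phi_{lj}\rangle\!\rangle=Z(\Phi_{lj})+\int_0^1e^{2\pi\mathrm ilt}\langle V_t,L_\theta^*\Phi_j(t)\rangle\,\mathrm dt .
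$$
The integral is a Fourier coefficient of a periodic $\frac12$-Hölder function with values in $L^2(P)$. Shifting $t$ by $1/(2l)$ shows that it is $O(n^{-1/2}\ell^C)$. Thus $\epsilon^{-1}\hat Z_{lj}=Z(\Phi_{lj})+O(K^{-1/16}\ell^C)$ in $L^2(P)$.

We have $\mathbb E[Z(\Phi_{lj})\overline{Z(\Phi_{lj'})}]=\Gamma_{jj'}$. More generally, the covariance and pseudo-covariance of $Z(\Phi_{lj})$ and $Z(\Phi_{l'j'})$ are Fourier coefficients, at $l'-l$ and $-l-l'$, of the uniformly bounded function $t\mapsto\langle Q_t\Phi_j(t),\Phi_{j'}(t)\rangle$. By Isserlis' formula and Parseval's identity, the average of $Z(\Phi_{lj})\overline{Z(\Phi_{lj'})}$ over $l$ has variance $O(1/n)$. Summing over the $p^2$ entries finishes the proof. ∎

Put
$$
\rho=\ell^{-2}\operatorname{tr}\Gamma,\qquad\Omega=\Gamma+\rho\,\mathrm{Id},\qquad I_\epsilon=G^{\mathsf T}\Omega^{-1}G+\epsilon^2\Pi .
$$
The trace of $\Gamma$ is $O(p)$, nondecreasing in $p$ and eventually positive. Hence $\ell^{-2}\lesssim\rho\lesssim\ell^{-1}$.

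**Lemma 4.6.** Under the assumptions of Theorem 3.2, $\Sigma_i$ is finite and $I_\epsilon^{-1}\to\Sigma_i$. For $v\in\mathbb R^4$, the vector $\mathbf c_\epsilon=\Omega^{-1}GI_\epsilon^{-1}v$ satisfies
$$
\mathbf c_\epsilon^{\mathsf T}Gh\to v^{\mathsf T}h\quad(h\in E_i),\qquad\mathbf c_\epsilon^{\mathsf T}\Gamma\mathbf c_\epsilon\to v^{\mathsf T}\Sigma_iv.\tag{4.4}
$$

*Proof.* We first show that
$$
J(h)=\sup\big\{2\langle\!\langle L_hu,\Phi\rangle\!\rangle-\operatorname{Var}Z(\Phi):\Phi\in\operatorname{span}(\Phi_1,\Phi_2,\dots)\big\}.\tag{4.5}
$$
The supremum is at most $J(h)$ by the Cauchy–Schwarz inequality. Since $\chi(t)L_hu$ is square integrable and the $f_j$ are complete, it is at least the supremum over all $L^2$ functions with compact support in the open cube. By approximation in $L^2((\delta,1)\times D)$, we may take $\Phi_t=\mathbf 1_{\{t>\delta\}}(Q_t+\delta)^{-1}L_hu_t$. This gives a value of at least $\int_\delta^1\langle(Q_t+\delta)^{-1}L_hu_t,L_hu_t\rangle\,\mathrm dt$, which increases to $J(h)$ as $\delta\downarrow0$.

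Next,
$$
h^{\mathsf T}I_\epsilon h=\sup_{\mathbf c\in\mathbb R^p}\{2\mathbf c^{\mathsf T}Gh-\mathbf c^{\mathsf T}\Gamma\mathbf c-\rho|\mathbf c|^2\}+\epsilon^2h^{\mathsf T}\Pi h .
$$
Under [B$i$], the diagonal entries of $\epsilon^2\Pi$ tend to $0$ on the coordinates spanning $E_i$, and to $\infty$ on the others. Since $p\to\infty$ and $\rho\to0$, (4.5) yields two facts.

- For $h\in E_i$, we have $\limsup h^{\mathsf T}I_\epsilon h\le J(h)$.
- If $h_\epsilon\to h$, then $\liminf h_\epsilon^{\mathsf T}I_\epsilon h_\epsilon\ge J(h)$, and the limit is infinite if $h\notin E_i$.

The second fact, Lemma 4.4 and compactness of the unit sphere give $I_\epsilon\ge c\,\mathrm{Id}$ for small $\epsilon$. The maximizers in $v^{\mathsf T}I_\epsilon^{-1}v=\sup_h\{2v^{\mathsf T}h-h^{\mathsf T}I_\epsilon h\}$ are therefore bounded. The two facts now give $v^{\mathsf T}I_\epsilon^{-1}v\to v^{\mathsf T}\Sigma_iv<\infty$.

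For $h\in E_i$, the inequality $\epsilon^2\Pi\le I_\epsilon$ implies
$$
|v^{\mathsf T}h-\mathbf c_\epsilon^{\mathsf T}Gh|=|\epsilon^2v^{\mathsf T}I_\epsilon^{-1}\Pi h|\le(v^{\mathsf T}I_\epsilon^{-1}v)^{1/2}(\epsilon^2h^{\mathsf T}\Pi h)^{1/2}\to0 .
$$
Finally, (4.5) and $\Gamma\le\Omega$ give
$$
2\mathbf c_\epsilon^{\mathsf T}Gh-J(h)\le\mathbf c_\epsilon^{\mathsf T}\Gamma\mathbf c_\epsilon\le v^{\mathsf T}I_\epsilon^{-1}v .
$$
Let $\epsilon\to0$ and take the supremum over $h\in E_i$. ∎

**Proof of Theorem 3.2.** The norms of $G$ and $\Omega^{-1}$, and the $L^2(P)$ norm of $Z$, are bounded by powers of $\ell\asymp\log(1/\epsilon)$. By Lemma 4.5, for some $c>0$,
$$
\epsilon^2\hat I=I_\epsilon+O_p(\epsilon^c),\qquad\epsilon\,\hat G^{\mathsf T}\hat\Omega^{-1}(Y-\hat G\theta)=G^{\mathsf T}\Omega^{-1}Z+O_p(\epsilon^c).
$$
Lemma 4.6 gives $(\epsilon^2\hat I)^{-1}\xrightarrow{p}\Sigma_i$. By (3.1),
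$$
\epsilon^{-1}(\hat\theta-\theta)=I_\epsilon^{-1}G^{\mathsf T}\Omega^{-1}Z+\epsilon^{-1}\hat I^{-1}\Pi(\tilde\theta-\theta)+o_p(1).
$$
We bound the middle term in two cases, passing to subsequences if necessary.

Suppose that $\epsilon\ge K^{-3}$. Since $\Pi\le\hat I$, the norm of the middle term is at most $\|(\epsilon^2\hat I)^{-1/2}\|\,|\Pi^{1/2}(\tilde\theta-\theta)|$. This is $O_p(\ell^{-1/2})$ by Theorem 3.1, because $wr^2=1/\ell$.

Suppose that $\epsilon<K^{-3}$. The truncation of $\tilde\theta$ then bounds the middle term by $O_p(\epsilon K^2\ell)=o_p(1)$.

Hence, for every $v\in\mathbb R^4$,
$$
\epsilon^{-1}v^{\mathsf T}(\hat\theta-\theta)=\mathbf c_\epsilon^{\mathsf T}Z+o_p(1).\tag{4.6}
$$
The variable $\mathbf c_\epsilon^{\mathsf T}Z$ is centred Gaussian, so (4.4) completes the proof. ∎

The variants in Remark 2 follow in the same way. In both, $\Pi^{1/2}(\tilde\theta-\theta)=o_p(1)$, and $\epsilon^2\Pi$ has the limits used in Lemma 4.6.

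### 4.3. Proof of Theorem 3.3

The idea is to perturb $Q$ along with $\theta$ so that the innovations between observation times keep exactly the same law. All bounds below are uniform for bounded $h\in F_i$.

Multiply the solution by $\omega$, computed at the fixed $\theta$. This is a bijection on the data, and it preserves $J$. We may therefore assume that $e_k=s_k$ and that the drift is $-A$, where $A=\theta_2\Lambda+\text{const}$ and $\Lambda=-\Delta$ with Dirichlet conditions. The operator $L_h$ becomes
$$
B=\beta_0+\beta\cdot\nabla-h_3\Lambda,\qquad\beta=(h_1,h_2)-h_3(\theta_1,\eta_1)/\theta_2,
$$
where $\beta_0$ is linear in $h$. Put $\delta=1/N$.

**Step 1: directions of finite information.** By [A4], $u\in L^2(0,1;H^{2+\alpha})$. So $J(h)<\infty$ if and only if $\beta\cdot\nabla u\in L^2(0,1;H^\alpha)$.

For $\alpha<1/2$, the space $H^\alpha$ is the ordinary Sobolev space $W^{\alpha,2}(D)$, and $H^{1+\alpha}\subset W^{1+\alpha,2}(D)$. This is [11, Chapter 1], applied in each variable. Thus $\nabla:H^{1+\alpha}\to H^\alpha$ is bounded, and $J$ is finite.

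For $\alpha\ge1/2$, we claim that $J(h)<\infty$ forces $\beta=0$. Let $g=\beta\cdot\nabla u_t$, which is smooth on $\bar D$, and let $g_{k_2}(y)$ be its sine coefficients in $z$. For fixed $k_2$, integration by parts gives
$$
\langle g,s_k\rangle=\frac{\sqrt2}{\pi k_1}\{g_{k_2}(0)-(-1)^{k_1}g_{k_2}(1)\}+O(k_1^{-2}).
$$
Hence $g\in H^{1/2}$ implies that $g=0$ on $\{y=0\}$, where $g=\beta_1\partial_yu_t$. If $\beta_1\ne0$, then $\sum_{k_1}k_1e^{-\lambda_kt}\langle\xi,s_k\rangle=0$ for every $k_2$ and almost every $t$. The exponents in this sum are distinct, so $\xi=0$, contrary to [A1]. The same argument applies to $\beta_2$.

In both cases, $h\in F_i$ implies
$$
\|\beta\cdot\nabla f\|_\alpha\lesssim|\beta|\,\|f\|_{1+\alpha},\qquad\|Bf\|_\alpha\lesssim\|f\|_{2+\alpha}.\tag{4.7}
$$

Let $S^h_t$ be the semigroup generated by $-A+\epsilon B$. It is conjugate to a diagonal semigroup through multiplication by $\exp\{\epsilon\beta\cdot x/(2\theta_2+2\epsilon h_3)\}$. This multiplication and its inverse are uniformly bounded on $H^s$ for $0\le s\le2$. If $\beta=0$, it is the identity. Therefore, for $0\le s\le s'\le1+\alpha$ and $t\le1$, the operator and Hilbert–Schmidt norms satisfy
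$$
\|S_t^h\|_{H^s\to H^{s'}}\lesssim t^{-(s'-s)/2},\qquad\|S_t^h\|_{\mathrm{HS}(H^s,H^{s'})}\lesssim t^{-(s'-s+1)/2}.\tag{4.8}
$$

**Step 2: matching the innovations.** For $t\in(t_{j-1},t_j]$, put $C_t=\int_{t_{j-1}}^tS_{t-s}Q_sS_{t-s}\,\mathrm ds$. Define the symmetric form
$$
\langle Q_t^h\varphi,\varphi\rangle=\langle Q_t\varphi,\varphi\rangle-2\epsilon\langle C_t\varphi,B^*\varphi\rangle,\qquad\varphi\in H^2 .
$$
We claim that $|\langle C_t\varphi,B^*\varphi\rangle|\lesssim|\varphi|_\alpha^2$. By [A2], $\|Q_s\varphi\|_\alpha\lesssim|\varphi|_\alpha$, so (4.8) gives $\|C_t\varphi\|_{1+\alpha}\lesssim|\varphi|_\alpha$. With (4.7), this handles the terms of $B$ of order at most one.

For the second-order term, write
$$
2\langle C_t\varphi,A\varphi\rangle=\int_{t_{j-1}}^t\partial_s\langle Q_tS_{t-s}\varphi,S_{t-s}\varphi\rangle\,\mathrm ds+2\int_{t_{j-1}}^t\langle(Q_s-Q_t)S_{t-s}\varphi,AS_{t-s}\varphi\rangle\,\mathrm ds .
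$$
The first integral is $O(|\varphi|_\alpha^2)$ by [A2]. So is the second, by [A4] and $|AS_v\varphi|_\alpha\lesssim v^{-1}|\varphi|_\alpha$. This proves the claim.

Thus $Q_t^h$ extends to a covariance operator satisfying (3.3). It also satisfies [A2] relative to $\theta+\epsilon h$, by the boundedness of the multiplication in Step 1.

Let $\varphi_t=(S_{t_j-t}^h)^*\varphi$, so that $\partial_t\varphi_t=(A-\epsilon B^*)\varphi_t$. As a form on $H^2$, $\partial_tC_t=Q_t-AC_t-C_tA$. Hence
$$
\partial_t\langle C_t\varphi_t,\varphi_t\rangle=\langle Q_t^h\varphi_t,\varphi_t\rangle ,
$$
and integration gives
$$
\int_{t_{j-1}}^{t_j}S_{t_j-t}^hQ_t^h(S_{t_j-t}^h)^*\,\mathrm dt=C_{t_j}.\tag{4.9}
$$

**Step 3: the sampled noise is asymptotically uninformative.** Let $V^h$ be the stochastic convolution for $(S^h,Q^h)$. By (4.9), the sequences $(V_{t_j})$ and $(V^h_{t_j})$ are autoregressions with the same Gaussian innovations. Their transition operators are $S_\delta$ and $S_\delta^h$.

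Let $\mathcal H$ be $H^{1+\alpha}$ with the norm $\|g\|_{\mathcal H}^2=N\|g\|_\alpha^2+\|g\|_{1+\alpha}^2$. Lemma 4.1 gives $\|C_{t_j}^{-1/2}g\|\asymp\|g\|_{\mathcal H}$ and $\operatorname{Cov}V_t\lesssim U^2$, where $U=\Lambda^{-(1+\alpha)/2}$. By the chain rule and the Cameron–Martin formula, the Kullback–Leibler divergence between the two sequences is
$$
\mathrm{KL}=\frac12\sum_{j=1}^N\mathbb E\|C_{t_j}^{-1/2}(S_\delta^h-S_\delta)V_{t_{j-1}}\|^2\lesssim N\|(S_\delta^h-S_\delta)U\|_{\mathrm{HS}(L^2,\mathcal H)}^2 .
$$

Let $\tilde S$ be the diagonal semigroup generated by $-A+\epsilon(\beta_0-h_3\Lambda)$. The mean value theorem and $\#\{k:\mu_k\le\mu\}\lesssim\mu$ give
$$
\begin{aligned}
N\|(\tilde S_\delta-S_\delta)U\|_{\mathrm{HS}(L^2,\mathcal H)}^2&\lesssim\epsilon^2\sum_k(\mu_k^{-1}+\delta)(1+h_3^2\mu_k^2)e^{-\theta_2\mu_k\delta}\\
&\lesssim\epsilon^2(\log2N+h_3^2N^2).
\end{aligned}
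$$
For the remaining part, Duhamel's formula gives
$$
(S_\delta^h-\tilde S_\delta)U=\epsilon\int_0^\delta S_{\delta-s}^h\,\beta\cdot\nabla\tilde S_sU\,\mathrm ds .
$$
Let $P_s$ be the projection onto the modes $\mu_k\le N$ when $s\le\delta/2$, and the identity when $s>\delta/2$. By (4.7) and (4.8),
$$
\|S_{\delta-s}^h\|_{H^\alpha\to\mathcal H}\lesssim(\delta-s)^{-1/2},\qquad\|\beta\cdot\nabla\tilde S_sUP_s\|_{\mathrm{HS}(L^2,H^\alpha)}\lesssim|\beta|N^{1/2}.
$$
For $s\le\delta/2$, we also have
$$
\|S_{\delta-s}^h\|_{\mathrm{HS}(L^2,\mathcal H)}\lesssim N^{1+\alpha/2},\qquad\|\beta\cdot\nabla\tilde S_sU(1-P_s)\|_{L^2\to L^2}\lesssim|\beta|N^{-\alpha/2}.
$$
In each of these two displays, the product of the bounds has integral $O(|\beta|)$ in $s$. Altogether,
$$
\mathrm{KL}\lesssim\epsilon^2\big(\log2N+|\beta|^2N+h_3^2N^2\big).\tag{4.10}
$$
We have $h_3=0$ on $E_2$, and $\beta=0$, $h_3=0$ on $E_3$. So (4.10) tends to zero under [C$i$].

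**Step 4: reduction to a Gaussian shift.** Put $(\mathcal Tg)_t=\int_0^tS_{t-s}g_s\,\mathrm ds$. By Young's inequality in each mode, $\mathcal T$ is bounded from $L^2(0,1;H^\alpha)$ to $L^2(0,1;H^{2+\alpha})$.

The mean $u^h=S^h\xi$ solves $u^h=u+\epsilon\mathcal TBu^h$. By (4.7), the Neumann series for this equation converges, and
$$
u^h=u+\epsilon\mathcal T(Bu+g),\qquad\|g\|_{L^2(0,1;H^\alpha)}\lesssim\epsilon .
$$
The divergence between the laws of $V$ and $V+\mathcal Tg$ is $\frac12\int_0^1\|Q_t^{-1/2}g_t\|^2\,\mathrm dt=O(\epsilon^2)$.

Combine this with (4.10) and Pinsker's inequality. Up to $o(1)$ in total variation, the data under $(\theta+\epsilon h,Q^h,\xi)$ have the law of
$$
\big(u+\epsilon(V+\mathcal TBu)\big)_{t_j},\qquad j=0,\dots,N .
$$
These variables are functions of $V+\mathcal TBu$. The laws of this process, indexed by $h\in F_i$, form a Gaussian shift experiment with information $J$. That experiment does not depend on $\epsilon$.

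**Step 5: proof of (a) and (b).** We use the standard Bayes argument [20, Chapter 8]. Give $h$ the prior $N(0,\kappa_0^2\,\mathrm{Id})$ on $F_i$. In the shift experiment, the posterior of $h_0$ is normal with variance
$$
\sigma(\kappa_0)^2=\sup_{h\in F_i}\{2h_0-J(h)-\kappa_0^{-2}|h|^2\}.
$$
By Anderson's lemma, the posterior expected loss is smallest at the posterior mean. Hence every estimator of $h_0$ has Bayes risk at least $\mathcal L_{\sigma(\kappa_0)}$.

By Step 4, the lower limit in (a) is at least $\mathcal L_{\sigma(\kappa_0)}$ minus $\sup\mathcal L$ times the prior mass of $\{|h|>\kappa\}$. Let $\kappa\to\infty$ and then $\kappa_0\to\infty$. Since $\sigma(\kappa_0)\uparrow\sigma_i$, this proves (a).

The likelihood ratios of the shift experiment have second moments $e^{J(h)}$. So the remainder in (4.6) stays $o_p(1)$ under the shifted laws, uniformly for bounded $h$. Under the shift, $Z=(\langle\!\langle V,\mathcal P\Phi_j\rangle\!\rangle)_j$ becomes $Z+Gh$. Take $v=(1,0,0,0)^{\mathsf T}$ in (4.4). The leading term of $\epsilon^{-1}(\hat\theta_0-\theta_0)-h_0$ is then Gaussian, with mean tending to $0$ and variance tending to $\sigma_i^2$. Step 4 now gives (b).

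**Step 6: proof of (c).** Let $i=3$, so that $B=h_0$. If $Q$ is left unchanged, the innovation covariance is
$$
C_{t_j}'=\int_0^\delta e^{2\epsilon h_0v}S_vQ_{t_j-v}S_v\,\mathrm dv .
$$
The operator $C_{t_j}'-C_{t_j}$ is semidefinite, and
$$
|\langle(C_{t_j}'-C_{t_j})\varphi,\varphi\rangle|\lesssim\epsilon\sum_k\mu_k^{-\alpha}(\delta\wedge\mu_k^{-1})^2\langle\varphi,s_k\rangle^2 .
$$
By Lemma 4.1 and the min–max principle, the eigenvalues of $C_{t_j}^{-1/2}(C_{t_j}'-C_{t_j})C_{t_j}^{-1/2}$ are $O(\epsilon(\delta\wedge\mu_k^{-1}))$. Their squares sum to $O(\epsilon^2\delta)$. Summing over the $N$ innovations, the divergence between the data laws with $Q$ and with $Q^h$ is $O(\epsilon^2)$. So $Q^h$ may be replaced by $Q$.

Now let $i\in\{1,2\}$, let $Q$ be constant, and let $\lambda_{(1,1)}>0$. Then $Q_t^h$ is $\delta$-periodic. For an operator $T$, put $\|T\|_*=\|\Lambda^{\alpha/2}T\Lambda^{\alpha/2}\|$ and $\mathcal S_tT=S_t^hT(S_t^h)^*$.

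The conjugation in Step 1 gives $\|\dot{\mathcal S}_tT\|_*\lesssim t^{-1}e^{-ct}\|T\|_*$ for all $t>0$, where the dot denotes $\partial_t$. Since $C_\delta-C_s=\int_s^\delta S_vQS_v\,\mathrm dv$, (4.7) gives $\|Q_s^h-Q_\delta^h\|_*\lesssim\epsilon\log(\delta/s)$ for $0<s\le\delta$. Hence the series in
$$
\bar Q^h=Q_\delta^h-\sum_{j\ge1}\int_0^\delta\dot{\mathcal S}_{j\delta-s}(Q_s^h-Q_\delta^h)\,\mathrm ds
$$
converges absolutely, and $\|\bar Q^h-Q\|_*\lesssim\epsilon\log2N\to0$.

Because $\int_0^\delta\mathcal S_v\dot{\mathcal S}_t\,\mathrm dv=\mathcal S_{t+\delta}-\mathcal S_t$, the sum over $j$ telescopes after integration. By (4.9),
$$
\int_0^\delta\mathcal S_v\bar Q^h\,\mathrm dv=\int_0^\delta\mathcal S_{\delta-s}Q_s^h\,\mathrm ds=C_\delta .
$$
Thus the constant covariance $\bar Q^h$ satisfies (3.3) and gives exactly the same law of the data as $Q^h$. ∎
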